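# The least mean square error in the strong approximation of uniform empirical processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider all couplings of the empirical process of $n$ independent uniform points on the $d$-dimensional torus with a Brownian bridge, and measure the error in any Hilbertian pseudonorm which is diagonal in the trigonometric basis, with summable weights. We show that the least mean square error is an explicit sum of harmonic means of the weights, up to a remainder which is bounded explicitly. For the uniform empirical distribution function $F_n$ on $[0,1]$, this gives

$$\inf\ \mathbb E\int_0^1\big(n(F_n(t)-t)-\sqrt n\,B(t)\big)^2dt=\frac{\log n}{12\sqrt3\,\pi}+O(1).$$

The dyadic scheme of Komlós, Major and Tusnády does not attain this constant. We also find the exact constant for the critical periodic Sobolev ball and for smooth kernel density estimators under the uniform law, in every dimension, and we describe the error of all nearly optimal couplings.

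*Mathematics Subject Classification (2020):* 60F17, 62G07, 49Q22

## 1 Introduction and results

The probability space is enlarged without notice whenever independent variables are needed. Unless otherwise stated, $C$ denotes a constant which depends only on the dimension $d\ge1$ and may change from line to line.

*Definitions and notations.* Let $\lambda$ be the Lebesgue measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $x_1,\dots,x_n$ be independent with law $\lambda$, and put

$$X(g)=n^{-1/2}\sum_{\nu=1}^n\Big(g(x_\nu)-\int g\,d\lambda\Big).$$

A Brownian bridge $B$ is a centered Gaussian process on $L^2(\lambda)$ with the covariance of $X$. A *coupling* is a joint realization of the sample and of $B$. Its *error* is

$$\Delta(g)=\sqrt n\,(X(g)-B(g)).$$

Let $(e_i)_{i\in\mathcal I}$ be the orthonormal system formed by the functions $\sqrt2\cos(2\pi p\cdot x)$ and $\sqrt2\sin(2\pi p\cdot x)$, with one frequency $p$ taken from each pair $\pm p$ in $\mathbb Z^d\setminus\{0\}$. We write $|i|$ for the Euclidean norm of the frequency of $e_i$, and $X_i,B_i,\Delta_i$ for $X(e_i),B(e_i),\Delta(e_i)$. We also put

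$$N=n^{1/d},\qquad \mathcal I_N=\{i:|i|\le N\},\qquad \varepsilon_i=\min(1,|i|/N),\qquad \kappa_{ijk}=\int e_ie_je_k\,d\lambda .$$

Komlós et al. (1975) constructed a coupling whose error is $O(\log n)$ uniformly over intervals. Their dyadic scheme was carried to higher dimensions by Massart (1989), Koltchinskii (1994) and Rio (1994), with rates which are nearly optimal for balls by Beck (1985). Rio's local invariance principles rest on a Bernstein-type inequality for $\Delta(g)$, his Theorem 2.1. Its variance term is the square of a Hilbertian pseudonorm of $g$, in which each squared Haar coefficient is weighted by its frequency.

That pseudonorm is an upper bound for one construction. We ask how small the quadratic form $g\mapsto\mathbb E\Delta(g)^2$ can be made by an arbitrary construction. Errors in different directions can be traded against each other, so we minimize weighted traces of this form. For nonnegative summable weights $c=(c_i)$, let

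$$\|z\|_c^2=\sum_ic_iz_i^2,\qquad W_n(c)=\inf\ \mathbb E\|\Delta\|_c^2,$$

where the infimum is over all couplings. Thus $W_n(c)/n$ is a squared Wasserstein distance.

Exact constants have been studied in fixed finite dimension. Rio (2011) found them for sums of real variables. Davie (2017) treated polynomial perturbations of normal laws, and Bonis (2024) gave a multivariate upper bound whose leading term is expressed through third moments. These asymptotic results do not cover the problem for $F_n$, where all frequencies up to the sample size contribute.

For Sobolev norms of the whole process, the closest work is that of Huang et al. (2026), who study orders of magnitude for densities on the cube which are bounded above and below. At the critical smoothness $d$ their bounds read, in our normalization, $1/C\le W_n\le C(\log n)^2$. The upper bound relies on a preprint of Ruan, and they leave the power of the logarithm open. For $F_n$ in $L^2[0,1]$, Rio's estimates give $O(\log n)$. We know of no earlier lower bound tending to infinity in this case.

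*Statement of results.* Let $H(u,v,w)=(1/u+1/v+1/w)^{-1}$, with $H=0$ if one of the arguments vanishes. Define

$$\Lambda_n(c)=\frac16\sum_{i,j,k\in\mathcal I_N}\kappa_{ijk}^2\,H(c_i,c_j,c_k),\qquad R_n(c)=n\sum_{i\in\mathcal I}c_i\,\varepsilon_i^{\,d+1/8}.$$

**Theorem 1.1** *For every $n\ge1$ and every nonnegative summable family $c$,*

$$|W_n(c)-\Lambda_n(c)|\le C\,R_n(c).$$

The analogue of Rio's pseudonorm bounds $W_n(c)$ by a multiple of $\sum c_i\min(|i|^d,n)$; see (2.6). In $R_n(c)$ each term of this sum is damped by $\varepsilon_i^{1/8}$. In the next two results the undamped sum grows like $\log n$, while $R_n(c)$ stays bounded.

**Corollary 1.1** *Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. The infimum being over all couplings with a standard Brownian bridge $(B(t))_{0\le t\le1}$,*

$$\inf\ \mathbb E\int_0^1\big(n(F_n(t)-t)-\sqrt n\,B(t)\big)^2dt=\frac{\log n}{12\sqrt3\,\pi}+O(1).$$

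**Corollary 1.2** *Let $\mathscr S$ be the class of real functions $g$ on $\mathbb T^d$ such that $\sum_p(1+4\pi^2|p|^2)^d|\hat g(p)|^2\le1$. Then*

$$\inf\ \mathbb E\sup_{g\in\mathscr S}\Delta(g)^2=K_d\log n+O(1),\qquad K_d=\frac1{6d(2\pi)^{2d}}\int_{\mathbb S^{2d-1}}\frac{d\sigma(u,v)}{|u|^{2d}+|v|^{2d}+|u+v|^{2d}},$$

*where $\sigma$ is the surface measure on the unit sphere of $\mathbb R^d\times\mathbb R^d$.*

*Remarks.* The constant in Corollary 1.1 is $K_1=0.0153\ldots$ We check in Sect. 4 that the constant of the dyadic scheme is at least $1/(36\log2)=0.0400\ldots$ Corollary 1.2 settles, for periodic functions and the uniform law, the question left open by Huang et al. (2026).

The second theorem shows that the optimal error is essentially unique. For $i\in\mathcal I_N$ with $c_i>0$, let

$$Q_i=\frac1{2c_i}\sum_{j,k\in\mathcal I_N}H(c_i,c_j,c_k)\,\kappa_{ijk}\,(B_jB_k-\delta_{jk}),$$

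and let $Q_i=0$ otherwise.

**Theorem 1.2** *For every $n\ge1$, every nonnegative summable $c$ and every coupling,*

$$\tfrac23\,\mathbb E\|\Delta-Q\|_c^2-CR_n(c)\ \le\ \mathbb E\|\Delta\|_c^2-\Lambda_n(c)\ \le\ \tfrac43\,\mathbb E\|\Delta-Q\|_c^2+CR_n(c).$$

In the two corollaries, a sequence of couplings is therefore optimal up to $O(1)$ if and only if $\mathbb E\|\Delta-Q\|_c^2=O(1)$.

We turn to density estimation. Let $\Psi$ be a bounded kernel on $\mathbb R^d$ with compact support and integral 1, and let $\hat\Psi(u)=\int\Psi(x)e^{-2\pi\mathrm iu\cdot x}dx$. Write $\Psi_h$ for the periodization of $\Psi(\cdot/h)$. The kernel estimator and its deviation field are

$$f_n(x)=(nh^d)^{-1}\sum_{\nu=1}^n\Psi_h(x-x_\nu),\qquad \xi_n(x)=\sqrt{nh^d}\,\big(f_n(x)-\mathbb Ef_n(x)\big).$$

**Theorem 1.3** *Assume that $|\hat\Psi(u)|=O(|u|^{-s})$ at infinity for some $s>d$, and put $\psi=|\hat\Psi|^2$. Let the sample be uniform on $\mathbb T^d$, and let $h=h_n\to0$ with $nh^d\to\infty$. Then*

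$$nh^d\,\inf\ \mathbb E\int_{\mathbb T^d}\big(\xi_n(x)-h^{-d/2}B(\Psi_h(x-\cdot))\big)^2dx\ \longrightarrow\ \frac16\iint H\big(\psi(u),\psi(v),\psi(u+v)\big)\,du\,dv,$$

*and the limit is finite and positive.*

*Remarks.* The assumption holds if $\Psi$ is of class $C^{d+1}$. The root mean square error is then of exact order $(nh^d)^{-1/2}$ in every dimension. Up to logarithms, Rio (1994) obtained $(nh^d)^{-1/(2d)}$, and Cattaneo and Yu (2024) obtained $(nh^d)^{-1/\max(d,2)}$. Their bounds hold in the uniform norm, for Lipschitz kernels and for more general densities. All our results concern mean squares and the uniform law. When frequencies of order $N$ dominate, as for Euclidean balls with $d\ge2$, the remainder $R_n$ is not negligible and we obtain no constant.

The harmonic mean has a simple origin. The third moment $\mathbb EX_iX_jX_k=\kappa_{ijk}/\sqrt n$ can be created by adding a multiple of $B_jB_k$ to $B_i$, or by altering either of the other two coordinates in the same way. If the three coordinates take shares $b_1+b_2+b_3=1$, the cost is proportional to $c_ib_1^2+c_jb_2^2+c_kb_3^2$, whose minimum is $H(c_i,c_j,c_k)$.

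In Sect. 2 we realize one particular system of shares, at all frequencies up to $N$. In Sect. 3 we change the shares by a flow preserving the Gaussian measure, and we prove the lower bound with a cubic test function. Section 4 contains the applications. The plan of linearizing a transport problem to reach the constant in front of a logarithm is in the spirit of Ambrosio et al. (2019) on random matching.

## 2 Strong approximation with a quadratic correction

*Notations.* The letters $i,j,k$ denote elements of $\mathcal I_N$. For a given triple we put $M=\max(|i|,|j|,|k|)$. We have $|\kappa_{ijk}|\le\sqrt2$, and $\kappa_{ijk}=0$ unless a signed sum of the three frequencies vanishes. Hence:

(2.1) *For given $i,j$, at most four indices $k$ satisfy $\kappa_{ijk}\ne0$. In such a triple, the two largest of $|i|,|j|,|k|$ are at least $M/2$.*

For an array $\beta_{ijk}$ symmetric in $j,k$, let

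$$Q^\beta_i(z)=\frac12\sum_{j,k}\beta_{ijk}\kappa_{ijk}(z_jz_k-\delta_{jk}),\qquad\text{so that}\qquad \mathbb EQ_i^\beta(B)^2=\frac12\sum_{j,k}\beta_{ijk}^2\kappa_{ijk}^2.\tag{2.2}$$

Let $a=(d+1)/2$. For $r\ge1$ and $p\in\mathbb Z^d\setminus\{0\}$, put

$$\theta_p(r)=\frac\pi2\min(1,|p|/r)^a,\qquad A_p=\cos\theta_p,\qquad S_p=\sin\theta_p .$$

Define $A_i$ in the same way from $|i|$. Primes denote derivatives in $r$. The function $A_p$ is Lipschitz and nondecreasing, it vanishes for $r\le|p|$, and

$$1-A_p(r)\le C\min(1,|p|/r)^{2a}.\tag{2.3}$$

Our first system of shares is $\alpha_{ijk}=\int_1^NA_i'A_jA_k\,dr$. The integrand vanishes for $r<M$. Therefore

$$0\le\alpha_{ijk}\le C(|i|/M)^{d+1},\qquad \alpha_{ijk}+\alpha_{jki}+\alpha_{kij}=\sigma_{ijk}:=(A_iA_jA_k)(N)\in[0,1].\tag{2.4}$$

We shall combine (2.4) with the following consequence of (2.1):

$$\sum_{j,k}\kappa_{ijk}^2(|i|/M)^{2d+1}\le C\sum_j\min(1,|i|/|j|)^{2d+1}\le C|i|^d.\tag{2.5}$$

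**Theorem 2.1** *There is a coupling such that, for every $i\in\mathcal I_N$,*

$$\|\Delta_i-Q^\alpha_i(B)\|_2\le C\,|i|^{d/2}\,\varepsilon_i^{1/4}.$$

*Remarks.* By (2.2), (2.4) and (2.5), this coupling satisfies $\mathbb E\Delta_i^2\le C|i|^d$ on $\mathcal I_N$. Every coupling satisfies $\mathbb E\Delta_i^2\le4n$ on $\mathcal I$. Translating the sample and the bridge by the same independent uniform vector makes distinct Fourier coefficients of $\Delta$ orthogonal. We then get

$$\mathbb E\Delta(g)^2\le C\sum_p\min(|p|^d,n)\,|\hat g(p)|^2\qquad(g\in L^2(\lambda)),\tag{2.6}$$

a $d$-dimensional form of the variance term in Rio's inequality.

The proof follows the velocity field of an interpolation between the two laws, as in Otto and Villani (2000). The velocity is computed by Stein-type integrations by parts, as in Ledoux et al. (2015) and Bonis (2024); see Chatterjee (2012) for the use of such identities in strong approximation. Its leading part is removed by a quadratic change of variables, the normal form device of Shatah (1985).

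*Proof of Theorem 2.1.* Here and in the Appendix, $p,q,l,m$ denote nonzero elements of $\mathbb Z^d$, and a term containing a variable with index 0 is omitted. Let $\chi_p(x)=e^{2\pi\mathrm ip\cdot x}$ and $X_p=X(\chi_p)$. Let $Z$ be a Brownian bridge independent of the sample. Put $Z_p=Z(\chi_p)$ and ${:}Z_pZ_q{:}=Z_pZ_q-\mathbb 1_{p+q=0}$. For $r\in[1,N]$, set

$$Y_p=A_pX_p+S_pZ_p,\qquad \tilde Y_p=S_pX_p-A_pZ_p,\qquad Y=Y(r)=(Y_p)_{|p|\le2N}.$$

The vector $Y$ lies in the finite-dimensional real space of families $y$ with $y_{-p}=\bar y_p$. At the two ends of the interval,

$$Y_p(1)=Z_p,\qquad \|Y_p(N)-X_p\|_2^2=2(1-A_p(N))\le C(|p|/N)^{2a}.\tag{2.7}$$

With $\omega_p=-\theta_p'=ar^{-1}\theta_p\mathbb 1_{|p|<r}$, we have $A_p'=\omega_pS_p$ and $Y_p'=\omega_p\tilde Y_p$.

Let

$$s(p,l)=\frac{p\cdot l}{|p|^2}\,\frac{S_pA_l}{S_l},\qquad T_p=\sum_ls(p,l)X_{p-l}Z_l,$$

$$U_p=\sum_{l+m=p}s(p,l)\Big(S_m\sum_qs(m,q)X_{m-q}\,{:}Z_qZ_l{:}\ -\ A_lA_mY_mT_l\Big).$$

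These sums are finite, since $s(p,l)=0$ for $|l|\ge r$. The next two lemmas hold for each $r\in[1,N]$ and are proved in the Appendix.

**Lemma 2.1** *For $|p|<r$, we have $\mathbb E(\tilde Y_p\mid Y)=n^{-1/2}\,\mathbb E(T_p\mid Y)$ and*

$$\mathbb E(T_p\mid Y)=\frac12S_p\sum_{l+m=p}A_lA_mY_lY_m+n^{-1/2}\,\mathbb E(U_p\mid Y).$$

**Lemma 2.2** *Let $\gamma_l=(r/|l|)^{a-1}\mathbb 1_{|l|<r}$.*

(i) *If $|p|\le N$ and the numbers $b_l$ satisfy $|b_l|\le\gamma_l$, then $\big\|\sum_lb_lY_{p-l}T_l\big\|_2\le C(1+\gamma_p)r^d$.*

(ii) *If $|p|<r$, then $\|U_p\|_2\le Cr^d$.*

*Construction of the bridge.* Let $v(r,y)$ be a jointly Borel version of $\mathbb E(Y'(r)\mid Y(r)=y)$. The laws $\mu_r$ of $Y(r)$ are weakly continuous in $r$ and solve $\partial_r\mu_r+\operatorname{div}(v\mu_r)=0$ in the sense of distributions. Moreover $\int_1^N\!\int|v|^2d\mu_r\,dr<\infty$.

Under these conditions, the superposition principle (Ambrosio et al. 2008, Theorem 8.2.1) provides a random absolutely continuous path $y(\cdot)$ such that $y(r)$ has law $\mu_r$ for every $r$, and almost surely $y'(r)=v(r,y(r))$ for almost every $r$. Since $y(N)$ and $Y(N)$ have the same law, we may realize this path together with the sample and $Z$ so that $y(N)=Y(N)$.

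Put $B(\chi_p)=y_p(1)$ for $|p|\le2N$, and complete these coefficients with independent Gaussian ones. By (2.7), $B$ is a Brownian bridge.

*Control of the error.* Fix $p$ with $|p|\le N$. Put

$$g_r(l,m)=\int_r^NA_p'A_lA_m\,d\rho,\qquad z(r)=y_p(r)+\frac1{2\sqrt n}\sum_{l+m=p}g_r(l,m)\,y_l(r)y_m(r).$$

Then $z(N)=Y_p(N)$. By Lemma 2.1, the derivative of $g_r$ cancels the quadratic term of $v_p$. We express the remaining velocities $v_l$ by the first identity of that lemma. This shows that $z'(r)$ is the value at $y=y(r)$ of

$$\frac1n\,\mathbb E\Big(\omega_pU_p+\sum_{l+m=p}g_r(l,m)\,\omega_l\,Y_mT_l\ \Big|\ Y(r)=y\Big),$$

the first term being absent when $|p|\ge r$.

Let $u=\min(1,|p|/r)$. We have $\omega_p\le Cu^a/r$ and $1+\gamma_p\le2u^{1-a}$. Since $0\le g_r\le1-A_p(r)$, (2.3) gives $g_r(l,m)\omega_l\le Cu^{2a}\gamma_l/r$. Now $y(r)$ has the law of $Y(r)$, so Jensen's inequality and Lemma 2.2 yield

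$$\|z'(r)\|_2\le Cn^{-1}r^{d-1}u^a\quad\text{for almost every }r.$$

Let $b=d/2+1/4$, which is smaller than both $a$ and $d$. Then $u^a\le(|p|/r)^b$, and integration over $[1,N]$ gives $\|z(N)-z(1)\|_2\le C(|p|/N)^b$. Together with (2.7), this proves

$$\Big\|\Delta(\chi_p)-\frac12\sum_{l+m=p}g_1(l,m)B(\chi_l)B(\chi_m)\Big\|_2\le C|p|^{d/2}(|p|/N)^{1/4}.\tag{2.8}$$

It remains to return to the real basis. We have

$$\sum_{l+m=p}A_lA_mB(\chi_l)B(\chi_m)=\int\chi_p\Big(\sum_jA_jB_je_j\Big)^2d\lambda .$$

The function $\sum_jA_j^2e_j^2$ is constant, so $\sum_j\alpha_{ijj}\kappa_{ijj}=0$. The theorem follows on taking real and imaginary parts in (2.8). □

## 3 The least error for empirical processes

Both $W_n(c)$ and the other terms in the inequalities of Theorems 1.1 and 1.2 are continuous at $\delta=0$ when $\delta\ge0$ is added to the weights $c_i$, $i\in\mathcal I_N$. This follows from $\mathbb E\Delta_i^2\le4n$, from the continuity of $H$, and from $H(c_i,c_j,c_k)\le c_i$. We may therefore assume that these weights are positive, and we put $w_i=1/c_i$. In this section all indices run over $\mathcal I_N$ unless otherwise stated.

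*Proof of Theorem 1.1.* The lower bound is contained in Theorem 1.2, which is proved below. For the upper bound we start from the coupling of Theorem 2.1.

*Choice of the shares.* Call a triple *balanced* if

$$\min(\varepsilon_i,\varepsilon_j,\varepsilon_k)\ge\max(\varepsilon_i,\varepsilon_j,\varepsilon_k)^2.$$

Put $\beta_{ijk}=\sigma_{ijk}w_i/(w_i+w_j+w_k)$ on balanced triples, and $\beta_{ijk}=\alpha_{ijk}$ on the others. The arrays $\alpha$ and $\beta$ have the same cyclic sums. On a balanced triple, the Cauchy–Schwarz inequality gives

$$c_i\beta_{ijk}^2+c_j\beta_{jki}^2+c_k\beta_{kij}^2=\sigma_{ijk}^2H(c_i,c_j,c_k)\le c_i\alpha_{ijk}^2+c_j\alpha_{jki}^2+c_k\alpha_{kij}^2.\tag{3.1}$$

Let $V=Q^\alpha-Q^\beta$ and $\tau_i^2=\sum_{j,k}(\alpha_{ijk}^2+\beta_{ijk}^2)\kappa_{ijk}^2$. The next lemma uses a quadratic flow with an invariant Gaussian measure, a mechanism familiar from truncated Euler equations (Albeverio and Cruzeiro 1990).

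**Lemma 3.1** *There is a Brownian bridge $B^*$, which is a function of $B$, such that for every $i\in\mathcal I_N$,*

$$\|\sqrt n(B_i^*-B_i)-V_i(B)\|_2\le C\varepsilon_i^{1/8}\tau_i .$$

*Proof.* Write $V_i(z)=\sum_{j,k}v_{ijk}(z_jz_k-\delta_{jk})$, where $v_{ijk}=\frac12(\alpha_{ijk}-\beta_{ijk})\kappa_{ijk}$. This array is bounded and symmetric in $j,k$, and its cyclic sums vanish. In particular $v_{kii}=-2v_{iik}$. Hence

$$z\cdot V(z)=-\sum_{i,k}v_{kii}z_k=2\sum_{i,k}v_{iik}z_k=\operatorname{div}V(z).$$

Since $z\cdot V(z)$ is linear, the flow of $V$ on $\mathbb R^{\mathcal I_N}$ exists for all times. Since $\operatorname{div}(e^{-|z|^2/2}V)=0$, it preserves the standard Gaussian measure.

Define $B^*$ by running this flow from $(B_i)_{i\in\mathcal I_N}$ for time $n^{-1/2}$, and leaving the other coefficients unchanged. By Taylor's formula and stationarity,

$$\|\sqrt n(B_i^*-B_i)-V_i(B)\|_2\le\frac1{2\sqrt n}\,\|(V\cdot\nabla V_i)(B)\|_2 .\tag{3.2}$$

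The expansion of $V\cdot\nabla V_i=2\sum_{j,k}v_{ijk}z_jV_k$ in Hermite polynomials is

$$2\sum_{j,l,m}\Big(\sum_kv_{ijk}v_{klm}\Big){:}z_jz_lz_m{:}\ +\ 4\sum_m\Big(\sum_{j,k}v_{ijk}v_{kjm}\Big)z_m .$$

Let $E_i=\{(j,k):v_{ijk}\ne0\}$. By (2.1), the inner sum in the cubic part has at most four nonzero terms. The Cauchy–Schwarz inequality then gives

$$\|(V\cdot\nabla V_i)(B)\|_2^2\le C\tau_i^2\Big(\max_{(j,k)\in E_i}\sum_{l,m}v_{klm}^2+\sum_{(j,k)\in E_i}\sum_mv_{kjm}^2\Big).$$

The array $v$ is carried by balanced triples. So in every nonzero term $\varepsilon_j,\varepsilon_k\le\varepsilon_i^{1/2}$ and $\varepsilon_l\le\varepsilon_i^{1/4}$. At most $Cn\varepsilon_i^{d/4}$ indices satisfy the last inequality. By (2.1), the bracket is therefore at most $Cn\varepsilon_i^{1/4}$, and we conclude by (3.2). □

*Control of the cost.* Let $\Delta^*=\sqrt n(X-B^*)$. Theorem 2.1 and Lemma 3.1 give

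$$\|\Delta_i^*-Q_i^\beta(B)\|_2\le C\varepsilon_i^{1/8}(\tau_i+|i|^{d/2}).$$

By (2.2), it follows that

$$\mathbb E(\Delta_i^*)^2\le\frac12\sum_{j,k}\beta_{ijk}^2\kappa_{ijk}^2+C\varepsilon_i^{1/8}(\tau_i^2+|i|^d).$$

We have $|i|^d=n\varepsilon_i^d$ on $\mathcal I_N$, and $\mathbb E(\Delta_i^*)^2\le4n$ outside $\mathcal I_N$. Hence

$$W_n(c)\le\frac12\sum_{i,j,k}c_i\beta_{ijk}^2\kappa_{ijk}^2+C\sum_ic_i\varepsilon_i^{1/8}\tau_i^2+CR_n(c).\tag{3.3}$$

In the second sum we bound $\varepsilon_i$ by $M/N$, which is symmetric in the triple, and apply (3.1). By (2.4) and (2.5),

$$\sum_ic_i\varepsilon_i^{1/8}\tau_i^2\le2\sum_{i,j,k}c_i\alpha_{ijk}^2\kappa_{ijk}^2\Big(\frac MN\Big)^{1/8}\le C\sum_ic_i\varepsilon_i^{1/8}\sum_{j,k}\kappa_{ijk}^2\Big(\frac{|i|}M\Big)^{2d+1}\le CR_n(c).$$

By (3.1), the balanced triples contribute at most $\Lambda_n(c)$ to the first term of (3.3). Fix $i$ and consider the unbalanced triples with $\kappa_{ijk}\ne0$. There are two cases.

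If $|i|$ is the smallest of the three norms, then $\varepsilon_i<(M/N)^2$, that is, $|i|/M<\varepsilon_i^{1/2}$. By (2.4) and (2.5), the sum of $\alpha_{ijk}^2\kappa_{ijk}^2$ over these triples is at most $C\varepsilon_i^{1/2}|i|^d$.

Otherwise $M\le2|i|$ by (2.1), and $\min(|j|,|k|)<M^2/N\le4\varepsilon_i|i|$. There are at most $C\varepsilon_i^d|i|^d$ such triples.

Thus the unbalanced triples contribute at most $CR_n(c)$, and $W_n(c)\le\Lambda_n(c)+CR_n(c)$. □

*Proof of Theorem 1.2.* Take any coupling, and consider the polynomial

$$F(z)=\frac16\sum_{i,j,k}\frac{\kappa_{ijk}}{w_i+w_j+w_k}\,(z_iz_jz_k-3z_i\delta_{jk}).$$

We have $\partial_iF(B)=c_iQ_i$ and $\mathbb EF(B)=0$. Since $\mathbb EX_iX_jX_k=\kappa_{ijk}/\sqrt n$, we have $\sqrt n\,\mathbb EF(X)=\Lambda_n(c)$. By (2.2) and symmetrization, $\mathbb E\|Q\|_c^2=\Lambda_n(c)$.

For $t\ge0$, let $P_tz$ be the function $\sum_ie^{-tw_i}z_ie_i$ on $\mathbb T^d$. The cubic part of $F(z)$ is $\frac16\int_0^\infty\!\int(P_tz)^3d\lambda\,dt$. The identity $x^3-b^3-3b^2(x-b)=(x-b)^2(x+2b)$ therefore gives

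$$\Lambda_n(c)=\mathbb E\sum_ic_iQ_i\Delta_i+J,\qquad J=\frac16\int_0^\infty\mathbb E\int(P_t\Delta)^2G_t\,d\lambda\,dt,$$

where $G_t=n^{-1/2}P_t(X+2B)$. Expanding $\|\Delta-Q\|_c^2$, we obtain

$$\mathbb E\|\Delta\|_c^2=\Lambda_n(c)+\mathbb E\|\Delta-Q\|_c^2-2J.\tag{3.4}$$

*Control of $J$.* Put $D_t=\sum_ie^{-2tw_i}$ and $\eta_t=(D_t/D_0)^{1/4}\le1$. Note that $n/C\le D_0\le Cn$.

For fixed $x\in\mathbb T^d$ we have $P_tX(x)=X(g)$, where $g=\sum_ie^{-tw_i}e_i(x)e_i$. This function satisfies $\int g^2d\lambda\le2D_t$ and $\sup g^2\le CnD_t$. By Rosenthal's inequality, $\mathbb EX(g)^6\le CD_t^3$, and the same bound holds for $B(g)$. Hölder's inequality gives, at each point $x$,

$$\mathbb E\big((P_t\Delta)^2G_t^4\big)\le CD_t^3/n\le C\eta_t^4D_t^2 .$$

We now use $|G_t|\le\eta_t+\eta_t^{-3}G_t^4$ and $(P_t\Delta)^2\le2(P_t(\Delta-Q))^2+2(P_tQ)^2$. Since $\int_0^\infty\!\int(P_tz)^2d\lambda\,dt\le\frac12\|z\|_c^2$, we get

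$$6|J|\le\mathbb E\|\Delta-Q\|_c^2+2\sum_i\mathbb EQ_i^2\int_0^\infty\eta_te^{-2tw_i}dt+C\int_0^\infty\eta_tD_t^2\,dt.\tag{3.5}$$

Let $\nu_i$ be the probability measure $2w_ie^{-2tw_i}dt$. By (2.1) and (2.2),

$$\mathbb EQ_i^2\le C\sum_j\frac{w_i}{w_i+w_j}=C\int D_t\,\nu_i(dt).$$

Both $D_t$ and $\eta_t$ decrease with $t$, so $\int D\,d\nu_i\int\eta\,d\nu_i\le\int\eta D\,d\nu_i$. The middle term of (3.5) is thus at most

$$C\sum_i\int_0^\infty\eta_tD_te^{-2tw_i}dt=C\int_0^\infty\eta_tD_t^2\,dt.$$

Finally, order $\mathcal I_N$ by nondecreasing $|i|$. The partial sum of $D_t$ up to the index $i$ is at most $C|i|^d$. Telescoping the powers $9/4$ of these partial sums gives $D_t^{9/4}\le C\sum_ie^{-2tw_i}|i|^{5d/4}$. Hence

$$\int_0^\infty\eta_tD_t^2\,dt\le Cn^{-1/4}\sum_ic_i|i|^{5d/4}=Cn\sum_ic_i\varepsilon_i^{5d/4}\le CR_n(c).$$

So $2|J|\le\frac13\mathbb E\|\Delta-Q\|_c^2+CR_n(c)$, and (3.4) completes the proof. □

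## 4 Distribution functions, Sobolev balls and kernel density estimators

*Proof of Corollary 1.1.* Take $d=1$. The map $x\mapsto u=2\operatorname{dist}(x,\mathbb Z)$ carries $\lambda$ to the uniform law on $[0,1]$, and $\cos(2\pi px)=\cos(\pi pu)$. It turns a coupling on the circle into a coupling on $[0,1]$. Every coupling on $[0,1]$ arises in this way: give the points independent random signs, and give the bridge independent sine coefficients.

For $p\ge1$,

$$\int_0^1(\mathbb 1_{u\le t}-t)\sqrt2\sin(\pi pt)\,dt=\frac{\sqrt2\cos(\pi pu)}{\pi p}.$$

By Parseval's identity, the infimum in the corollary is $W_n(c)$, where $c$ equals $(\pi p)^{-2}$ on the cosine of frequency $p$ and vanishes on the sines. Here

$$R_n(c)\le n\sum_{p\ge1}p^{-2}\min(1,p/n)^{9/8}\le C.$$

For three cosines, $\kappa^2=1/2$ if one frequency is the sum of the other two, and $\kappa=0$ otherwise. Therefore

$$\Lambda_n(c)=\frac1{4\pi^2}\sum_{\substack{p,q\ge1\\ p+q\le n}}\frac1{p^2+q^2+(p+q)^2}=\frac1{8\pi^2}\sum_{m=2}^n\frac1{m^2}\sum_{p=1}^{m-1}\frac1{1-p/m+(p/m)^2}.$$

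Since $\int_0^1(1-t+t^2)^{-1}dt=2\pi/(3\sqrt3)$, the inner sum equals $2\pi m/(3\sqrt3)+O(1)$. Thus $\Lambda_n(c)=(12\sqrt3\,\pi)^{-1}\log n+O(1)$, and Theorem 1.1 applies. □

*Remark.* Consider the dyadic scheme of Komlós et al., continued through all levels. The following orthogonality and integrality argument is of the kind used by Huang et al. (2026).

For a dyadic interval $I$, let $N_I$ be its number of points, and let $\tilde N_I$ be the difference between the counts of its two halves. The error on the Haar function with values $\pm1$ on $I$ is $\delta_I=\tilde N_I-\sqrt{n|I|}\,\zeta_I$, where the $\zeta_I$ are independent standard normal variables. The count $N_I$ depends only on the variables attached to strict ancestors of $I$. The difference $\tilde N_I$ is a function of $(N_I,\zeta_I)$, and it is centered given $N_I$.

So the $\delta_I$ are orthogonal, and the mean integrated squared error equals $\frac1{12}\sum_I|I|\,\mathbb E\delta_I^2$. Since $\tilde N_I\in N_I+2\mathbb Z$, we have $\mathbb E\delta_I^2\ge1/3-o(1)$ as $n|I|\to\infty$. The error is therefore at least $(1+o(1))\log n/(36\log2)$.

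In the two remaining applications, the sine and the cosine of frequency $p$ have the same weight $c_p=c_{-p}$. The sum of the squared moduli of the coefficients of a trilinear form is invariant under unitary changes of basis. Passing from each sine–cosine pair to $\chi_p,\chi_{-p}$, we get

$$\Lambda_n(c)=\frac16\sum_{0<|p|,|q|,|p+q|\le N}H(c_p,c_q,c_{p+q}).\tag{4.1}$$

*Proof of Corollary 1.2.* Let $c_p=(1+4\pi^2|p|^2)^{-d}$. For the continuous linear version of $B$, we have $\sup_{g\in\mathscr S}\Delta(g)^2=\|\Delta\|_c^2$. Also $R_n(c)\le C$.

The function $\Gamma(u,v)=(|u|^{2d}+|v|^{2d}+|u+v|^{2d})^{-1}$ is smooth away from the origin of $\mathbb R^{2d}$ and homogeneous of degree $-2d$. The summand of (4.1) equals

$$(2\pi)^{-2d}\Gamma(p,q)+O(|(p,q)|^{-2d-2}).$$

The nonzero pairs for which $p$, $q$ or $p+q$ vanishes contribute $O(1)$ to the sum of $\Gamma$. Apart from these pairs, the domain of summation lies between the punctured balls of radii $N/2$ and $2N$. Comparing the sum with an integral, we find

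$$\Lambda_n(c)=\frac{\log N}{6(2\pi)^{2d}}\int_{\mathbb S^{2d-1}}\Gamma\,d\sigma+O(1)=K_d\log n+O(1).\qquad\square$$

*Proof of Theorem 1.3.* Constants may now depend on $\Psi$ and $s$. By Parseval's identity, the left-hand side in the theorem is $W_n(c)$ with $c_p=h^{2d}\psi(hp)$. Put $L=Nh$, which tends to infinity, and let $\delta=\min(1/8,s-d)$. Since $\psi(u)\le C(1+|u|)^{-2s}$,

$$R_n(c)\le L^{-\delta}h^d\sum_p\psi(hp)\,|hp|^{d+\delta}\le CL^{-\delta}\longrightarrow0 .$$

By (4.1) and the homogeneity of $H$, the quantity $6\Lambda_n(c)$ is a Riemann sum of mesh $h$ for the function $H(\psi(u),\psi(v),\psi(u+v))$, restricted to $0<|u|,|v|,|u+v|\le L$. This function is continuous. As $H$ is at most its smallest argument, the function is bounded by $C(1+|u|+|v|)^{-2s}$, which is integrable on $\mathbb R^{2d}$. The sums converge to the integral by dominated convergence, and the integral is positive because $\psi(0)=1$. Theorem 1.1 concludes the proof. □

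## Appendix: Proofs of Lemmas 2.1 and 2.2

### A. Proof of Lemma 2.1

Let $\phi$ be a smooth function of $y$ with compact support, and define its complex derivatives by $d\phi=\sum_q\partial_q\phi\,dy_q$. Below, $\phi$ and its derivatives are evaluated at $Y$. Fix $m$ with $|m|\le2N$. Let $\Xi$ be either 1 or one of the variables $Z_l$ with $l+m\ne0$.

Write $\chi_m=(2\pi\mathrm i|m|^2)^{-1}m\cdot\nabla\chi_m$ and integrate by parts in each $x_\nu$. Since $n^{-1}\sum_\nu\chi_{m-q}(x_\nu)$ equals 1 for $q=m$ and $n^{-1/2}X_{m-q}$ otherwise, we get

$$\mathbb E(X_m\Xi\phi)=A_m\mathbb E(\Xi\,\partial_{-m}\phi)+n^{-1/2}\sum_q\frac{m\cdot q}{|m|^2}A_q\,\mathbb E(X_{m-q}\Xi\,\partial_{-q}\phi).\tag{A.1}$$

Put ${:}Z_q\Xi{:}=Z_q\Xi-\mathbb E(Z_q\Xi)$. Gaussian integration by parts gives

$$\mathbb E({:}Z_q\Xi{:}\,\phi\mid x_1,\dots,x_n)=S_q\,\mathbb E(\Xi\,\partial_{-q}\phi\mid x_1,\dots,x_n).\tag{A.2}$$

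By the choice of $\Xi$, we have ${:}Z_m\Xi{:}=Z_m\Xi$. Multiply (A.1) by $S_m$ and subtract $A_m\mathbb E(Z_m\Xi\phi)$. By (A.2) with $q=m$, the first term on the right cancels. Applying (A.2) to the other terms, we obtain

$$\mathbb E(\tilde Y_m\Xi\mid Y)=n^{-1/2}\,\mathbb E\Big(\sum_qs(m,q)X_{m-q}\,{:}Z_q\Xi{:}\ \Big|\ Y\Big).\tag{A.3}$$

The case $\Xi=1$ is the first assertion.

For the second, use $X_m=A_mY_m+S_m\tilde Y_m$ and $Z_l=S_lY_l-A_l\tilde Y_l$ to write

$$X_mZ_l=A_mS_lY_mY_l-A_mA_lY_m\tilde Y_l+S_m\tilde Y_mZ_l .$$

Multiply by $s(p,l)$ and sum over $l+m=p$. Only terms with $|l|<r$ and $|m|<2r$ occur. By the symmetry between $l$ and $m$, the first term gives

$$S_p\sum_{l+m=p}\frac{p\cdot l}{|p|^2}A_lA_mY_lY_m=\frac12S_p\sum_{l+m=p}A_lA_mY_lY_m .$$

Apply (A.3) to $\tilde Y_l$ with $\Xi=1$ in the second term, and to $\tilde Y_m$ with $\Xi=Z_l$ in the third. The latter choice is allowed because $l+m=p\ne0$. These two terms give $n^{-1/2}\mathbb E(U_p\mid Y)$. □

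### B. Proof of Lemma 2.2

We have $a\ge1$ and $\min(1,|p|/r)^a\le S_p\le\frac\pi2\min(1,|p|/r)^a$. Consequently

$$|s(m,q)|\le C\gamma_q\ \text{ for all }m,\qquad |s(m,q)|\le C\gamma_q/\gamma_m\ \text{ for }|m|<r.\tag{B.1}$$

Also $\gamma_q\ge1$ for $|q|<r$, and

$$\sum_q\gamma_q\le\sum_q\gamma_q^2=r^{d-1}\sum_{0<|q|<r}|q|^{1-d}\le Cr^d.\tag{B.2}$$

The variables ${:}Z_mZ_q{:}$ are orthogonal for distinct unordered pairs $\{m,q\}$, and they are independent of the sample. Hence, for any finitely supported coefficients $t(m,q)$,

$$\Big\|\sum_{m,q}t(m,q)X_{p-m-q}\,{:}Z_mZ_q{:}\Big\|_2^2\le2\sum_{m,q}|t(m,q)|^2.\tag{B.3}$$

*Proof of* (i). The sum to be bounded is

$$\sum_{l,q}b(l,q)\,(A_{p-l}X_{p-l}+S_{p-l}Z_{p-l})\,X_{l-q}Z_q ,$$

where $b(l,q)=b_ls(l,q)$. By (B.1), $|b(l,q)|\le C\gamma_q\mathbb 1_{|l|<r}$.

In the part containing $Z_{p-l}$, write $Z_{p-l}Z_q={:}Z_{p-l}Z_q{:}+\mathbb 1_{l=p+q}$. By (B.2) and (B.3), the first resulting sum has norm at most $Cr^d$. The second is $X_p$ times a number of modulus at most $C\sum_q\gamma_q\le Cr^d$.

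The part containing $X_{p-l}$ is $\sum_qZ_q\Theta_q$, where

$$\Theta_q=\sum_lb(l,q)A_{p-l}X_{p-l}X_{l-q}.$$

Its squared norm is $\sum_q\|\Theta_q\|_2^2$. For nonzero frequencies with $p_1+p_2=p_3+p_4\ne0$, a direct expansion gives

$$\mathbb E\big(X_{p_1}X_{p_2}\overline{X_{p_3}X_{p_4}}\big)=\Big(1-\frac1n\Big)(\mathbb 1_{p_1=p_3}+\mathbb 1_{p_1=p_4})+\frac1n .$$

Since $r^d\le n$, it follows that for $q\ne p$,

$$\|\Theta_q\|_2^2\le C\gamma_q^2(r^d+r^{2d}/n)\le C\gamma_q^2r^d .$$

The same formula gives $\mathbb E|X_m|^4\le2$, so $\|\Theta_p\|_2\le C\gamma_pr^d$ by the triangle inequality. By (B.2), $\sum_q\|\Theta_q\|_2^2\le C(1+\gamma_p^2)r^{2d}$. This proves (i).

*Proof of* (ii). The first part of $U_p$ has the form (B.3), with coefficients bounded by $C\gamma_l\gamma_q$. Its norm is at most $Cr^d$ by (B.2). The second part is a sum of the type treated in (i), with coefficients bounded by $C\gamma_l/\gamma_p$. Its norm is at most $C(1+\gamma_p)r^d/\gamma_p\le Cr^d$. □
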